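\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{How stable can an optimal set of shared rides be made? A budget-balanced protocol for strong equilibria, and the price of individual moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ridepooling operator would like travellers to accept the cheapest way of grouping them, under an \emph{oblivious} protocol: one that prices each ride from the costs of that ride and of its subgroups only. Fielbaum, Kucharski, Cats and Alonso-Mora achieved this with a balanced budget for hermetic and unmergeable equilibria, and with a different, unbalanced protocol for semi-individual equilibria.

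In this paper, we strengthen these results, for positive group costs that do not decrease when a traveller is added. We give one oblivious, budget-balanced protocol under which every optimal matching is not only hermetic and unmergeable, but a Strong Equilibrium: no set of travellers can form a ride in which all of them strictly gain. The same protocol always admits a matching that satisfies all four notions at once and costs at most twice the optimum. One traveller in each ride receives no discount. Among oblivious, budget-balanced protocols that always make some optimum a Strong Equilibrium, the factor $2$ is the best possible, and arbitrarily uneven discounts cannot be avoided. Finally, for a known vehicle capacity $k\geq 2$, we show that the smallest worst-case overcharging factor with which an oblivious protocol can make the optimum a semi-individual equilibrium is exactly $k-1$.
\end{abstract}

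\section{Introduction}

\subsection{Fares, optimality and stability in shared rides}

The operator of a ridepooling service looks for the groups of travellers that minimise total costs. Each traveller looks only at her own part of the bill, and may abandon the proposed group if she finds a cheaper one. Whether the optimal plan survives therefore depends on the rule that divides the cost of a ride. Two properties are desirable in such a rule. It should be \emph{budget balanced}, so that every ride pays exactly for itself. It should also be \emph{oblivious}, so that a fare can be explained without reference to people in other vehicles.

\citet{F21} formalised this problem as the Co-Travellers Game. Besides the Nash and Strong Equilibria (TNE and TSE), they defined three notions, each of which forbids one kind of coordination: a subgroup leaving its ride (RHE), two rides merging (RUE), and one traveller moving to a ride whose members accept her (RSIE). Their main result is that, for each of these three notions, some oblivious protocol makes every optimal matching an equilibrium. Their \emph{subgroup-based} protocol is budget balanced and handles RHE and RUE. Their \emph{externality-based} protocol handles RSIE, but may require subsidies.

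This leaves three questions. Can a balanced protocol protect the optimum against coalitions drawn from several vehicles? Can a single balanced protocol handle all the notions at once, at a bounded loss? And how much imbalance does RSIE really require? We answer all three.

\subsection{An illustrative example}

Consider four travellers, each with a private ride costing $20$. The feasible shared rides are listed in Table~\ref{tab:example}. The optimal matching consists of $\{1,2\}$ and $\{3,4\}$ and costs $58$. The next best consists of $\{1\}$ and $\{2,3,4\}$ and costs $59$.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Group} & \textbf{Total cost} & \textbf{Subgroup-based} & \textbf{Externality-based} & \textbf{Alternating}\\
\hline
$\{1,2\}$ & 30 & $(15,15)$ & $(10,10)$ & $(10,\mathbf{20})$\\
$\{3,4\}$ & 28 & $(14,14)$ & $(8,8)$ & $(8,\mathbf{20})$\\
$\{2,3\}$ & 28 & $(14,14)$ & $(8,8)$ & $(8,\mathbf{20})$\\
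$\{2,4\}$ & 28 & $(14,14)$ & $(8,8)$ & $(8,\mathbf{20})$\\
$\{2,3,4\}$ & 39 & $(13,13,13)$ & $(11,11,11)$ & $(\mathbf{20},9.5,9.5)$\\
\hline
\end{tabular}
\caption{Individual costs, in the order of the members, under two protocols of \citet{F21} and under the protocol of Section~\ref{scn:alternating}. Anchors are shown in bold.}
\label{tab:example}
\end{table}

Under the subgroup-based protocol, travellers $2$, $3$ and $4$ all gain if $2$ changes vehicle, so the optimum is neither a TSE nor an RSIE. The externality-based protocol removes this incentive, but it collects only $36$ out of $58$.

The last column shows our \emph{alternating} protocol. In each group one member, the \emph{anchor}, bears the cost of her private ride, and the others share the savings. The anchor is the last member when the size of the group is even, and the first when it is odd. All $58$ are collected. No new group can make its own anchor strictly better off, and traveller $2$ no longer gains by joining $\{3,4\}$. The optimum satisfies all five notions.

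\subsection{Structure of the paper}

Section~\ref{scn:related} discusses earlier work and states our contribution. Section~\ref{scn:game} recalls the game. Section~\ref{scn:protocols} presents two protocols, and Section~\ref{scn:limits} gives the corresponding lower bounds. Section~\ref{scn:conclusions} concludes. The proofs of the lower bounds are in the appendix.

\section{Related works}\label{scn:related}

\subsection{Sharing costs among co-travellers}

The closest work is that of \citet{F21}. Their Theorem~4.4 is the RHE and RUE guarantee of the subgroup-based protocol, and their Theorem~4.2 is the RSIE guarantee of the externality-based protocol. Their Corollary~4.2.1 removes the deficit of the latter by adding the largest group cost in the whole system to every individual cost. The resulting protocol is not oblivious, and its overcharging factor is unbounded. For TSE, they observe that a uniform split yields an equilibrium within a logarithmic factor of the optimum.

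\citet{CE15} study Strong Equilibria with monotone costs and groups of at most $k$ members. They prove that the strong price of anarchy of the equal and proportional splits is $\Theta(\log k)$. Logarithmic bounds of this kind are the best that we know for the price of stability of TSE under an oblivious, budget-balanced protocol with arbitrary monotone costs.

\subsection{Designing protocols in other games}

Once a protocol is fixed, the game is a hedonic game, in which TSE is core stability and RSIE is individual stability \citep{BJ02}. \citet{HW13} show that unequal profit shares can produce better stable coalitions than equal ones. Our first protocol takes this idea to its extreme, and does so with a fixed rule rather than with shares designed for the given instance. \citet{ABH12} analyse local sharing rules for pairs. They also obtain good equilibria by letting players deviate from an optimum, a standard approach that we follow in Algorithm~\ref{alg:repair}. More recently, \citet{H26} obtained optimal Nash-stable partitions with an exactly balanced budget when the surplus of every coalition is a sum of pairwise terms. We do not assume such a structure.

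In network and resource allocation games, the design of oblivious protocols, including protocols based on a fixed order of the players, goes back to \citet{CRV10}. \citet{KS14} treat costs that are general set functions. Payments based on marginal contributions are classical; see \citet{A10} for their use in coalition formation. \citet{CS15} use Ramsey theory to prove lower bounds for universal protocols, and we borrow this tool to deal with protocols that depend on the travellers' identities.

\subsection{Contribution}

Our contribution has three parts, all for positive monotone costs.

First, we give an oblivious, budget-balanced protocol that makes every optimal matching a TSE, an RHE and an RUE (Theorem~\ref{thm:main}). This strengthens the guarantee of Theorem~4.4 of \citet{F21}, and lowers the price of stability for TSE from logarithmic to $1$. Under the same protocol, nobody can move into a ride of the optimum that saves money, and some matching of cost at most twice the optimum satisfies all five notions, whatever the capacity.

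Second, we prove that no oblivious, budget-balanced protocol with price of stability $1$ for TSE can improve the factor $2$ (Theorem~\ref{thm:two}).

Third, we determine the imbalance needed for price of stability $1$ under RSIE. For a known capacity $k\geq2$, an oblivious protocol achieves it while charging between $1$ and $k-1$ times the cost of each group (Theorem~\ref{thm:damped}), and no smaller factor is possible (Theorem~\ref{thm:imbalance}). In particular, a balanced budget is possible for $k=2$ and impossible for $k\geq3$.

\section{The game and the equilibria}\label{scn:game}

\subsection{Preliminaries}

An \emph{instance of capacity $k\geq2$} has a set $P\subset\mathbb N$ of $n$ travellers, identified by their labels, and a family $\mathcal G$ of feasible groups, each with at most $k$ members. The family contains all singletons and is closed under taking subsets. Each group has a total cost $c(G)$, with $c(\emptyset)=0$ and\footnote{The inequality between $c(H)$ and $c(G)$ is printed in the opposite direction in Section~3.1.1 of \citet{F21}. It appears as here in the proof of their Theorem~3.4, and Eq.~\eqref{eq:mono} is also the assumption of \citet{CE15}.}
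\begin{equation}\label{eq:mono}
0<c(H)\leq c(G)\qquad\text{whenever }\emptyset\neq H\subseteq G\in\mathcal G.
\end{equation}
Nothing else is assumed about $c$. We write $a_i=c(\{i\})$ for the \emph{private cost} of $i$, and $a(G)=\sum_{i\in G}a_i$. The \emph{savings} of $G$ are
\[
v(G)=a(G)-c(G),
\]
and may have either sign. We abbreviate $G\cup\{i\}$ and $G\setminus\{i\}$ to $G+i$ and $G-i$.

A \emph{matching} $M$ is a partition of $P$ into feasible groups, and $G_i$ denotes the group of $M$ that contains $i$. A matching is \emph{optimal} if it minimises $c(M)=\sum_{G\in M}c(G)$.

\subsection{Notions of equilibrium}

Traveller $i$ bears an individual cost $c_i(G)$ in group $G$, which she wants to minimise. Given a matching $M$, we say that $i$ has a \emph{move into} $G\in M\cup\{\emptyset\}$, where $i\notin G$, if $G+i\in\mathcal G$ and
\[
c_i(G+i)<c_i(G_i),\qquad c_j(G+i)\leq c_j(G)\quad\forall j\in G.
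\]
When the second condition holds, we say that $G$ \emph{accepts} $i$. Two groups $G\neq G'$ of $M$ are \emph{mergeable} if $G\cup G'\in\mathcal G$ and $c_i(G\cup G')\leq c_i(G_i)$ for all $i\in G\cup G'$, with at least one strict inequality.

\begin{definition}[\citealp{F21}]
A matching $M$ is:
\begin{itemize}
\item a \textbf{TNE} (Nash) if $c_i(G_i)\leq c_i(\{i\})$ for every $i$;
\item a \textbf{TSE} (strong) if every non-empty $S\in\mathcal G$ has a member $i$ with $c_i(G_i)\leq c_i(S)$;
\item an \textbf{RHE} (hermetic) if this holds for every non-empty $S$ contained in a group of $M$;
\item an \textbf{RUE} (unmergeable) if it is a TNE and no two of its groups are mergeable;
\item an \textbf{RSIE} (semi-individual) if no traveller has a move.
\end{itemize}
\end{definition}

Every TSE is an RHE, and each of the notions implies TNE. A TSE need not be an RUE or an RSIE, because merges and moves may involve travellers who are indifferent.

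\subsection{Protocols}

A \emph{protocol} specifies the numbers $c_i(G)$ in every instance of capacity $k$. It is \emph{oblivious} if $c_i(G)$ is determined by $i$, $G$ and $(c(H))_{H\subseteq G}$. The capacity is a fixed parameter of the service, which the protocol may use. A protocol has \emph{overcharging factor} at most $\beta$ if
\[
c(G)\leq\sum_{i\in G}c_i(G)\leq\beta\,c(G)\qquad\forall G\in\mathcal G,
\]
and it is \emph{budget balanced} if this holds with $\beta=1$.

The \emph{price of stability} (PoS) of a protocol for a given notion is the supremum, over all instances of capacity $k$, of the cost of the cheapest equilibrium divided by the optimal cost. It is infinite if some instance has no equilibrium. Thus PoS $=1$ means that every instance has an optimal matching that is an equilibrium.

\section{Cost-sharing protocols with stronger guarantees}\label{scn:protocols}

\subsection{Alternating protocol}\label{scn:alternating}

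The protocol rests on two ideas. If every group contains a member who receives no discount, then no group can tempt all of its members. If, moreover, this role changes hands whenever a shared ride grows by one, then it falls either on the newcomer, who gains nothing, or on an incumbent, who loses her discount and refuses.

Sort the travellers by increasing private cost, breaking ties by increasing label, and write $i\prec j$ if $i$ comes before $j$.

\begin{definition}
The \textbf{anchor} $h(G)$ of a non-empty group $G$ is its first member under $\prec$ if $|G|$ is odd, and its last member if $|G|$ is even. The \textbf{alternating protocol} sets $c_{h(G)}(G)=a_{h(G)}$ and, for every other $i\in G$,
\begin{equation}\label{eq:alt}
c_i(G)=a_i-\frac{a_i}{a(G)-a_{h(G)}}\,v(G)=a_i\,\frac{c(G)-a_{h(G)}}{a(G)-a_{h(G)}}.
\end{equation}
\end{definition}

This is the proportional residual-based protocol of \citet{F21}, with the anchor left out of the division. It is oblivious, since the only costs it uses are $c(G)$ and the private costs of the members, and it does not depend on $k$. Summing the last expression in Eq.~\eqref{eq:alt} shows that it is budget balanced, and Eq.~\eqref{eq:mono} shows that $c_i(G)\geq0$.

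\begin{theorem}\label{thm:main}
Under the alternating protocol, the following hold in every instance.
\begin{enumerate}[a)]
\item Every optimal matching is a TSE, an RHE and an RUE.
\item In an optimal matching, nobody has a move into a group with positive savings. Hence an optimal matching whose groups all have positive savings is also an RSIE.
\item From any matching $M_0$, one can compute in polynomial time a matching of cost at most $2c(M_0)$ that is simultaneously a TSE, an RHE, an RUE and an RSIE. In particular, the PoS for all the notions together is at most $2$.
\end{enumerate}
\end{theorem}

We first make the two ideas precise.

\begin{lemma}\label{lem:anchor}
Let $M$ be a matching with $v(G)\geq0$ for all $G\in M$. Under the alternating protocol, $M$ is a TSE, and nobody has a move into a group with positive savings.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:alt}, $c_i(G_i)\leq a_i$ for every $i$. The anchor $j$ of any non-empty $S\in\mathcal G$ therefore satisfies $c_j(G_j)\leq a_j=c_j(S)$, so $M$ is a TSE.

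Now let $G\in M$ have $v(G)>0$, which implies $|G|\geq2$. Let $i\notin G$ with $G+i\in\mathcal G$, and let $j=h(G+i)$. If $j=i$, then $c_i(G+i)=a_i\geq c_i(G_i)$, so $i$ does not gain. Otherwise $j$ is the first or the last member of $G+i$, and she lies at the same end of $G$. The sizes of $G$ and $G+i$ have different parities, so $h(G)$ lies at the other end. As $|G|\geq2$, we get $j\neq h(G)$. Then $c_j(G)<a_j=c_j(G+i)$, and $G$ does not accept $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} a) and b)]
Every group of an optimal matching has $v(G)\geq0$, since otherwise it would be cheaper to serve its members separately. Lemma~\ref{lem:anchor} gives b) and shows that the matching is a TSE, hence an RHE and a TNE. If two groups $G,G'$ are mergeable, adding up the individual costs gives
\begin{equation}\label{eq:merge}
c(G\cup G')<c(G)+c(G').
\end{equation}
This cannot happen in an optimal matching (Lemma~4.1 of \citealp{F21}), so the matching is an RUE.
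\end{proof}

For part c), call a group \emph{sound} if it is a singleton or has positive savings, and call a matching sound if all of its groups are. By Lemma~\ref{lem:anchor}, the only possible moves in a sound matching are moves into singletons. For $X\in\mathcal G$, let $\operatorname{split}(X)$ consist of $X$ itself if $X$ is sound, and of the singletons of its members otherwise. In particular, $\operatorname{split}(\emptyset)$ contains no group. Algorithm~\ref{alg:repair} first performs moves and then performs merges.

\begin{algorithm}[H]
\caption{Construction of a matching that satisfies all the notions.}\label{alg:repair}
\begin{algorithmic}
\STATE $M\leftarrow\bigcup_{G\in M_0}\operatorname{split}(G)$;
\WHILE{some traveller $i$ has a move into a singleton $\{j\}\in M$}
\STATE replace $G_i$ and $\{j\}$ by $\{i,j\}$ and the groups of $\operatorname{split}(G_i-i)$;
\ENDWHILE
\WHILE{two groups of $M$ are mergeable}
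\STATE replace them by their union;
\ENDWHILE
\STATE Output $M$;
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main} c)]
The initial matching is sound. If $M$ is sound and $i$ has a move into $\{j\}$, then $c_i(\{i,j\})<c_i(G_i)\leq a_i$. Hence $j$ is the anchor of $\{i,j\}$ and $v(\{i,j\})>0$. The matching thus remains sound during the first loop.

\emph{Cost after the first loop.} A move can increase the total cost, so we follow a different quantity. Define
\[
w(G)=\begin{cases}2a_{h(G)}&\text{if }|G|\in\{1,2\},\\ 2c(G)&\text{if }|G|\geq3,\end{cases}
\]
and extend $w$ additively to collections of groups. When $|G|\leq2$, the anchor has the largest private cost in $G$. Every sound group satisfies
\begin{equation}\label{eq:sandwich}
c(G)\leq w(G)\leq2c(G).
\end{equation}
Indeed, for $|G|\leq2$ we have $c(G)\leq a(G)\leq2a_{h(G)}\leq2c(G)$, and the other case is immediate. Moreover,
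\begin{equation}\label{eq:split}
w(\operatorname{split}(X))\leq2c(X)\qquad\forall X\in\mathcal G.
\end{equation}
For sound $X$ this is Eq.~\eqref{eq:sandwich}. Otherwise $v(X)\leq0$, and the left-hand side equals $2a(X)\leq2c(X)$. So initially $w(M)\leq2c(M_0)$.

Consider a move of $i$ into $\{j\}$. Since $j$ is the anchor of the new pair, $w(\{i,j\})=w(\{j\})$. We also have $w(\operatorname{split}(G_i-i))\leq w(G_i)$:
\begin{itemize}
\item If $|G_i|\geq3$, the left-hand side is at most $2c(G_i-i)\leq2c(G_i)$, by Eqs.~\eqref{eq:split} and \eqref{eq:mono}.
\item If $G_i=\{i,l\}$, it equals $2a_l\leq2a_{h(G_i)}$.
\item If $G_i=\{i\}$, it is zero.
\end{itemize}
Therefore $w(M)$ never increases, and $c(M)\leq w(M)\leq2c(M_0)$ throughout the first loop.

\emph{Length of the first loop.} Rank the travellers from $1$ to $n$ according to $\prec$, and let $\rho\leq n^2$ be the sum of the ranks of the anchors of the groups of size one or two. There are three types of move.
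\begin{enumerate}[i)]
\item $|G_i|\geq3$. The number of travellers in groups of size at least three decreases. The other types leave that number unchanged, so there are at most $n$ such moves.
\item $|G_i|\leq2$ and $i=h(G_i)$. Then $j$ remains an anchor, while $i$ is replaced as an anchor by an earlier traveller or by nobody. So $\rho$ decreases.
\item $|G_i|=2$ and $i\neq h(G_i)$. The anchors and $\rho$ do not change. The cost of $i$ strictly decreases. No other individual cost changes, because her old and new partners bear their private costs both before and after the move.
\end{enumerate}
In a run of consecutive moves of type iii), nobody joins the same partner twice, so the run has at most $n^2$ moves. A run without moves of type i) contains at most $n^2$ moves of type ii). The first loop therefore ends after $O(n^5)$ moves.

\emph{The second loop.} This loop performs fewer than $n$ merges. By Eq.~\eqref{eq:merge}, each merge lowers the total cost and creates a group with $v(G\cup G')>v(G)+v(G')\geq0$, so the matching remains sound. A merge raises nobody's cost and creates no singleton. Hence any move into a singleton that exists after a merge also existed before it, and so no such move ever reappears.

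The output is sound, costs at most $2c(M_0)$, has no mergeable groups and admits no move into a singleton. By Lemma~\ref{lem:anchor} it is a TSE, hence an RHE and a TNE, and it admits no other move. It is therefore also an RUE and an RSIE.
\end{proof}

\subsection{Damped externality protocol}

An operator may insist that the optimum itself be an RSIE, and may accept a surplus to achieve this. We show that it suffices to combine each traveller's private cost with a fraction $1/k$ of her externality.

For $X\in\mathcal G$, let $c^*(X)$ be the cost of the cheapest partition of $X$ into groups, with $c^*(\emptyset)=0$. This number depends only on the costs of the subsets of $X$. Clearly $c^*(X)\leq\min\{c(X),a(X)\}$, and Eq.~\eqref{eq:mono} gives $c^*(X)\geq a_i$ and $c^*(X)\geq c^*(X-i)$ for all $i\in X$.

\begin{definition}
The \textbf{damped externality protocol} for capacity $k$ sets
\begin{equation}\label{eq:damped}
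c_i(G)=\Bigl(1-\frac1k\Bigr)a_i+\frac{c^*(G)-c^*(G-i)}{k}+\frac{c(G)-c^*(G)}{|G|}.
\end{equation}
\end{definition}

The protocol is oblivious, and all three terms are non-negative.

\begin{theorem}\label{thm:damped}
For every $k\geq2$, the damped externality protocol has overcharging factor at most $k-1$, and it makes every optimal matching both an RSIE and an RUE.
\end{theorem}

\begin{proof}
A lone traveller bears exactly $a_i$. Let $g=|G|\geq2$, and let $T$ be the sum over $i\in G$ of the first two terms of Eq.~\eqref{eq:damped}. Writing $v^*(X)=a(X)-c^*(X)\geq0$, we have
\[
T=a(G)-\frac1k\sum_{i\in G}\bigl(v^*(G)-v^*(G-i)\bigr)\geq a(G)-\frac gk\,v^*(G)\geq c^*(G).
\]
For the upper bound, arrange the members of $G$ in a cycle. Then $c^*(G-i)$ is at least the private cost of the successor of $i$, so $\sum_{i\in G}c^*(G-i)\geq a(G)$. Since also $a(G)\leq k\,c^*(G)$,
\[
T\leq\Bigl(1-\frac2k\Bigr)a(G)+\frac gk\,c^*(G)\leq(k-1)\,c^*(G).
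\]
The total charge $T+c(G)-c^*(G)$ therefore lies between $c(G)$ and $(k-1)c(G)$.

Now let $M$ be optimal and $i\in G\in M$. The groups of $M$ satisfy $c=c^*$, so the third term of Eq.~\eqref{eq:damped} vanishes for them. To prove $c_i(S)\geq c_i(G)$ for a feasible group $S\ni i$, it is thus enough to show that
\begin{equation}\label{eq:marginal}
c^*(S)-c^*(S-i)\geq c(G)-c^*(G-i).
\end{equation}
If $S=G'+i$ with $G'\in M\cup\{\emptyset\}$ and $G'\neq G$, optimality gives $c^*(S)+c^*(G-i)\geq c(G')+c(G)$, which is Eq.~\eqref{eq:marginal}. So $M$ is an RSIE, and hence a TNE. If $S=G\cup G'$ with $G'\in M$ and $G'\neq G$, optimality gives $c^*(S)=c(G)+c(G')$, while $c^*(S-i)\leq c^*(G-i)+c(G')$. Eq.~\eqref{eq:marginal} holds again, so nobody strictly gains from a merge.
\end{proof}

\section{Limits of oblivious protocols}\label{scn:limits}

The lower bounds in this section allow the protocol to use negative individual costs, and to depend in any way on the travellers' labels.

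\subsection{Budget-balanced protocols}

The alternating protocol has two visible drawbacks: the anchor receives no discount, and requiring RSIE may double the total cost. Both are consequences of making the optimum a TSE.

\begin{theorem}\label{thm:two}
Let $k\geq2$, and consider an oblivious, budget-balanced protocol with PoS $=1$ for TSE.
\begin{enumerate}[a)]
\item For every $\delta>0$ there are two travellers such that, when their private rides and their shared ride all cost $1$, one of them bears more than $1-\delta$ in the shared ride.
\item The PoS of the protocol for RSIE is at least $2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

If the requirement on TSE is dropped, a constant loss is still unavoidable.

\begin{proposition}\label{prop:sevensixths}
For $k\geq3$, every oblivious, budget-balanced protocol has PoS at least $7/6$ for RSIE.
\end{proposition}
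\begin{proof}
See the appendix.
\end{proof}

\subsection{Protocols with overcharging or subsidies}

One could hope to beat Theorem~\ref{thm:damped} by making the incumbents refuse newcomers, as the alternating protocol does. The obstacle is that an incumbent who would refuse a newcomer prefers the smaller ride. When the larger ride is part of the optimum, she may then leave it for a copy of the smaller one. The next theorem turns this observation into an induction on the size of the group.

\begin{theorem}\label{thm:imbalance}
Let $k\geq2$ and $0<\alpha\leq\beta$. Suppose that an oblivious protocol has PoS $=1$ for RSIE, and that
\[
\alpha\,c(G)\leq\sum_{i\in G}c_i(G)\leq\beta\,c(G)
\]
whenever $G$ belongs to an optimal matching. Then $\beta/\alpha\geq k-1$.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

With $\alpha=1$, this shows that Theorem~\ref{thm:damped} is tight. With $\beta=1$, it shows that such a protocol cannot guarantee to recover more than a fraction $1/(k-1)$ of the costs if it never overcharges. That fraction is attained by dividing Eq.~\eqref{eq:damped} by $k-1$, which changes no preference.

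\subsection{Synthesis and analysis}

Table~\ref{tab:synthesis} compares the guarantees. For $k\geq3$, the operator must choose between a balanced budget and a guarantee that the optimum is an RSIE. For $k=2$, the damped externality protocol provides both, but by Theorem~\ref{thm:two} no oblivious protocol can add the guarantee for TSE.

\begin{table}[H]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Protocol} & \textbf{Budget} & \textbf{Every optimum is} & \textbf{Further guarantee}\\
\hline
Subgroup-based & balanced & RHE, RUE & --\\
Externality-based & may run a deficit & RSIE & --\\
\hline
Alternating & balanced & TSE, RHE, RUE & PoS $=2$ for all notions together\\
Damped externality & overcharging factor $k-1$ & RSIE, RUE & the factor is optimal\\
\hline
\end{tabular}
\caption{Guarantees proved by \citet{F21} (first two rows) and in this paper (last two rows).}
\label{tab:synthesis}
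\end{table}

\section{Synthesis, conclusions and future research}\label{scn:conclusions}

For positive monotone costs, one oblivious and budget-balanced rule protects every optimal matching against all coalitions whose members strictly gain, against merges, and against moves into rides that save money. Excluding the remaining moves costs a factor of at most $2$, which is optimal among such rules that keep the guarantee for TSE. Excluding all moves at the optimum itself requires an overcharging factor of exactly $k-1$.

These results concern the best equilibrium, so they suit an operator who proposes the matching. They do not give a good price of anarchy. Under the alternating protocol, the matching in which everybody travels alone is also a TSE, and it can cost $k$ times the optimum. The guarantee for TSE also relies on the usual convention that an indifferent traveller does not join a deviating coalition. If she did, every move would be a deviation, and Proposition~\ref{prop:sevensixths} would rule out the guarantee for $k\geq3$.

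Two questions remain open. For $k\geq3$, the best PoS for RSIE among all oblivious, budget-balanced protocols, with no requirement on TSE, lies between $7/6$ and $2$, and we have not determined it. It would also be useful to know how much efficiency must be given up to guarantee every traveller a fixed fraction of the savings of her ride.

\section*{Appendix}

In every instance below, all private costs equal $1$, and the feasible groups are the singletons, the groups listed, and their subsets. Each instance satisfies Eq.~\eqref{eq:mono}. By obliviousness, a group with given members and given subgroup costs is priced identically in every instance in which it appears.

We use the theorem of \citet{R30}: \emph{if the subsets of $\mathbb N$ of a fixed finite size are coloured with finitely many colours, then there is an infinite set $L\subseteq\mathbb N$ whose subsets of that size all have the same colour.} We call such a set \emph{homogeneous}.

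\subsection*{Proof of Theorem~\ref{thm:two}}

Consider a pair with savings $s\in(0,1]$, that is, with cost $2-s$. Call $1-c_i(\{i,j\})$ the \emph{discount} of $i$. By budget balance, the two discounts add up to $s$, and a lone traveller bears cost $1$. In the instance consisting of these two travellers, the pair is the unique optimal matching, so it is a TSE. Hence both discounts are non-negative. The \emph{low member} of the pair is the one with the smaller discount, or the one with the smaller label in case of a tie.

Let $s_t=(2/3)^t$, fix an integer $r\geq1$, and set $\delta=s_r/2$. Colour each pair of labels by recording, for each $t=0,\dots,r+1$, the following data about the case in which its savings are $s_t$:
\begin{itemize}
\item whether the low member has the smaller or the larger label;
\item the integer $d_t\geq0$ such that her discount lies in $[d_t\delta,(d_t+1)\delta)$.
\end{itemize}
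There are finitely many colours, so there is an infinite homogeneous set $L$. The integers $d_t$ are the same for all pairs in $L$.

We shall use instances whose feasible pairs form a path, with savings among $s_0,\dots,s_{r+1}$. In such an instance we can prescribe the low member of every pair, by a suitable choice of labels in $L$. Indeed, each prescription only dictates which of two adjacent labels is larger, and constraints of this kind along a path contain no cycle.

\emph{Part a).} We claim that $d_t\leq d_{t+1}$ for $0\leq t\leq r$. Take travellers $p_1,\dots,p_4$, where $\{p_1,p_2\}$ and $\{p_3,p_4\}$ have savings $s_{t+1}$ and $\{p_2,p_3\}$ has savings $s_t$. Make $p_2$ and $p_3$ the low members of the two outer pairs. As $2s_{t+1}>s_t$, the outer pairs form the unique optimal matching, which must be a TSE. In it, $p_2$ and $p_3$ have discounts smaller than $(d_{t+1}+1)\delta$. By riding together they would each obtain at least $d_t\delta$. If $d_t\geq d_{t+1}+1$, both would strictly gain, a contradiction. This proves the claim.

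The low member of a pair with savings $s_{r+1}$ receives at most $s_{r+1}/2<\delta$, so $d_{r+1}=0$. Hence $d_0=0$: in any pair in $L$ with savings $1$, the low member has a discount smaller than $\delta$. Since $\delta\to0$ as $r\to\infty$, part a) follows.

\emph{Part b).} Take travellers $p_0,\dots,p_{2N}$ in $L$, with the following feasible pairs for $t=1,\dots,N$:
\begin{itemize}
\item $E_t=\{p_{2t-2},p_{2t-1}\}$, with savings $s_r$ and low member $p_{2t-2}$;
\item $F_t=\{p_{2t-1},p_{2t}\}$, with savings $1$ and low member $p_{2t-1}$.
\end{itemize}
The discount of $p_{2t-1}$ is at least $s_r/2=\delta$ in $E_t$. It is smaller than $\delta$ both in $F_t$ and when she travels alone.

Let $M$ be an RSIE; if there is none, the PoS is infinite. We show by induction that $M$ contains every $E_t$. If $t=1$ or $E_{t-1}\in M$, then $p_{2t-2}$ is either in $E_t$ or alone. If she were alone, she would accept $p_{2t-1}$, because discounts are non-negative, and $p_{2t-1}$ would strictly gain by joining her. So $E_t\in M$.

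It follows that $c(M)=N(2-s_r)+1$. The matching formed by $\{p_0\}$ and all the pairs $F_t$ costs $N+1$. Letting $N\to\infty$ and then $r\to\infty$ shows that the PoS is at least $2$. \qed

\subsection*{Proof of Proposition~\ref{prop:sevensixths}}

Call a pair \emph{light} if it costs $4/3$. Suppose that some member of some light pair bears more than $1$. In the instance consisting of that pair, the only possible RSIE has both travellers alone, so the PoS is at least $3/2$. We may therefore assume that a lone traveller always accepts a newcomer with whom she forms a light pair.

In every light pair, somebody bears at most $2/3$. By Ramsey's theorem, there is an infinite set $L$ in which this always holds for the smaller label, or always holds for the larger one. Choose disjoint blocks $T_0,T_1,\dots,T_N$ of consecutive elements of $L$, with $T_0=\{y_0\}$ and $|T_t|=3$ for $t\geq1$. Arrange the blocks in decreasing order in the first case, and in increasing order in the second. Then any member of $T_t$ bears at most $2/3$ in a light pair with any member of $T_{t-1}$.

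For $t\geq1$, let $T_t$ and each of its three pairs cost $2+\varepsilon$, where $\varepsilon>0$. Some $q_t\in T_t$ bears more than $2/3$ in $T_t$. Choose $y_t\in T_t-q_t$, and add the light pairs $\{y_{t-1},q_t\}$, for $t=1,\dots,N$, as feasible groups.

Let $M$ be an RSIE; if there is none, the PoS is infinite. It contains no pair inside a block, because one member of such a pair bears more than $1$. We show by induction that it contains every light pair. If $t=1$, or if $q_{t-1}$ rides with $y_{t-2}$, then $y_{t-1}$ either rides with $q_t$ or is alone. If she were alone, then $q_t$ would be alone or in $T_t$. In both cases $q_t$ would bear more than $2/3$, and would have a move into $\{y_{t-1}\}$. So $\{y_{t-1},q_t\}\in M$.

Thus $M$ consists of $N$ light pairs and $N+1$ singletons, and costs $7N/3+1$. The blocks form a matching of cost $(2+\varepsilon)N+1$. Letting $N\to\infty$ and $\varepsilon\to0$ gives the bound. \qed

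\subsection*{Proof of Theorem~\ref{thm:imbalance}}

The case $k=2$ is trivial, so let $k\geq3$. Fix $\varepsilon\in(0,1/2)$, and define $f(m)=1+\varepsilon(1-1/m)$ for $m\geq1$. This function is strictly increasing and strictly concave, with $f(1)=1$ and $f(m)<1+\varepsilon$.

A group $S$ is \emph{cheap} if each non-empty $H\subseteq S$ costs $f(|H|)$. Write $x_j(S)$ for the individual cost of $j$ in the cheap group $S$. Any partition of a cheap group into two or more parts costs at least $2$, which is more than the group itself.

\medskip
\emph{Step 1: choosing the labels.} Colour each set $\{l_1<\dots<l_k\}\subset\mathbb N$ by the list of the signs ($+$, $0$ or $-$) of
\[
x_{l_q}\bigl(\{l_p:p\in I\}\bigr)-x_{l_q}\bigl(\{l_p:p\in I'\}\bigr),\qquad I,I'\subseteq\{1,\dots,k\},\quad q\in I\cap I'.
\]
Let $L=\{\lambda_1<\lambda_2<\cdots\}$ be an infinite homogeneous set. Any subset of $L$ with fewer than $k$ elements can be completed to one with $k$ elements by adding larger labels of $L$. Hence:
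\begin{itemize}
\item[$(*)$] If $R,R'\subset L$, $|R\cup R'|\leq k$ and $j\in R\cap R'$, then the sign of $x_j(R)-x_j(R')$ depends only on the positions that $R$, $R'$ and $j$ occupy in the sorted set $R\cup R'$.
\end{itemize}

\emph{Step 2: cheap groups accept newcomers.} We prove by induction on $m=|S|$ that
\begin{equation}\label{eq:accept}
x_j(S)\leq x_j(S-i)\qquad\text{for all }S\subset L\text{ with }2\leq|S|\leq k\text{ and all distinct }i,j\in S.
\end{equation}
For $m=2$, the cheap pair $S$ is the unique optimal matching of the instance formed by its members. It is therefore an RSIE and hence a TNE, which is Eq.~\eqref{eq:accept}.

Let $m\geq3$. By $(*)$, it suffices to treat $S=\{\lambda_3,\lambda_6,\dots,\lambda_{3m}\}$, with arbitrary distinct $i,j\in S$. We first construct a set $R\subset L$ with
\begin{equation}\label{eq:copy}
|R|=m-1,\qquad R\cap S=\{j\},\qquad x_j(R)\leq x_j(S-i).
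\end{equation}
Start from $S-i$, and replace its members other than $j$, one at a time, as follows. To replace $\lambda_{3t}$ in the current set $R^0$, let $R^-$ and $R^+$ be obtained by substituting $\lambda_{3t-1}$ and $\lambda_{3t+1}$ for it, respectively. Every other member of $R^0$ has index at most $3t-2$ or at least $3t+2$. So the triples $(R^-,R^0,j)$ and $(R^0,R^+,j)$ occupy the same positions in their respective unions, which have size $m\leq k$. By $(*)$, either
\[
x_j(R^-)\leq x_j(R^0)\qquad\text{or}\qquad x_j(R^-)>x_j(R^0)>x_j(R^+).
\]
One of the two substitutions thus does not increase the cost of $j$, and we perform it. The new indices are not multiples of $3$, so the final set $R$ satisfies Eq.~\eqref{eq:copy}.

Consider now the instance on $S\cup R$ in which $S$ and $R$ are feasible and cheap. No feasible group meets both $S-j$ and $R-j$, and both of these sets are non-empty. So the only matchings with fewer than three groups are $\{S,R-j\}$ and $\{S-j,R\}$, and all the others cost at least $3$. By strict concavity,
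\[
f(m)+f(m-2)<2f(m-1)<3.
\]
Hence $\{S,R-j\}$ is the unique optimal matching, and it is an RSIE. By the induction hypothesis applied to $R$, the group $R-j$ accepts $j$. She therefore cannot gain by joining it, and so
\[
x_j(S)\leq x_j(R)\leq x_j(S-i).
\]
This proves Eq.~\eqref{eq:accept}.

\medskip
\emph{Step 3: a cheap group must be charged heavily.} Take pairwise disjoint sets $B_1,\dots,B_k\subset L$, each of size $k$, and let every $H\subseteq B_t$ cost $\min\{|H|,k-1\}$. Any partition of $B_t$ into two or more groups costs $k$, so $B_t$ forms the unique optimal matching of its own instance. Its members therefore bear at least $\alpha(k-1)$ in total, and some $j_t\in B_t$ has
\[
c_{j_t}(B_t)\geq\alpha\,\frac{k-1}{k}.
\]

Let $S=\{j_1,\dots,j_k\}$. Fix $t$, and consider the instance on $B_t\cup S$ in which $B_t$ is feasible with the costs above, and $S$ is feasible and cheap. The two specifications overlap only in the singleton $\{j_t\}$, where they agree. Every partition of $B_t-j_t$ costs $k-1$, so a matching in which $j_t$ rides with another member of $S$ costs at least $k-1+f(k)$. Any other matching consists of a partition of $B_t$ and a partition of $S-j_t$. Among these, the unique cheapest one is $\{B_t,S-j_t\}$, whose cost is
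\[
k-1+f(k-1)<k-1+f(k).
\]
This matching is therefore the unique optimum, and it is an RSIE. By Eq.~\eqref{eq:accept}, the group $S-j_t$ accepts $j_t$, so
\[
x_{j_t}(S)\geq c_{j_t}(B_t)\geq\alpha\,\frac{k-1}{k}.
\]

By obliviousness, the individual costs in $S$ are the same in all $k$ of these instances. They are also the same in the instance formed by $S$ alone, where $S$ is optimal. Summing over $t$ gives
\[
\alpha(k-1)\leq\sum_{t=1}^k x_{j_t}(S)\leq\beta f(k)\leq\beta(1+\varepsilon).
\]
As $\varepsilon$ can be arbitrarily small, $\beta/\alpha\geq k-1$. \qed

\end{document}
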